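# Critical Weights for Nonmonotone Trust-region Methods with Stored Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended nonmonotone technique of Kimiaei, Esmaeili and Rahpeymaii lets the largest recent function value receive a weight greater than one. We determine what a constant weight $\eta$ of this kind achieves under noise. Gradients are exact, each trial point is evaluated once, and the last $N+1$ accepted values are stored. The errors are independent draws from a law in a class containing all Gaussian laws. The objective is smooth and bounded below, the models satisfy the classical assumptions, and the true values at the iterates are bounded above. If the radius is restored to a positive minimum after each accepted step, the critical weight is $\eta_c=\frac12\big(1+\sqrt{1+4/N}\big)$, the golden ratio for $N=1$. Above it, $\liminf\|g_k\|=0$ almost surely, whatever the noise level. Below it, a run from any nonstationary point stalls with positive probability. A second transition occurs at $1+1/N$. Between the two values, $k$ iterations contain $k^{s+o(1)}$ accepted steps, where $s=N\eta-1/(\eta-1)$. Beyond the second, a positive fraction of the steps is accepted.

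**Keywords:** Unconstrained optimization, Trust-region framework, Nonmonotone technique, Noisy function values, Phase transition.

**2020 Mathematics subject classification:** 90C30, 90C15, 60G70.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth with gradient $g$. At an iterate $x_k$, a trust-region method takes $g_k:=g(x_k)$, a symmetric matrix $B_k$ and a radius $\delta_k$. It computes a step $d_k$ with $\|d_k\|\le\delta_k$ and predicted decrease

$$p_k:=-g_k^Td_k-\tfrac12 d_k^TB_kd_k .$$

The step is accepted if the new function value lies below a reference value by a fixed fraction of $p_k$.

Let $f_{l(k)}$ be the largest of the last $N+1$ function values. Many reference values have the form

$$f_k+\eta\,(f_{l(k)}-f_k). \tag{1.2}$$

The monotone method has $\eta=0$, the technique of Grippo et al. [8] has $\eta=1$, and Ahookhosh & Amini [1] use weights $\eta_k\in[0,1]$. Kimiaei et al. [13] argued that the bound $1$ is too restrictive and proposed the weight

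$$\widehat\eta_k=\eta_k\,|f_{l(k)}/f_k|,\qquad \eta_k\in[0,1], \tag{1.3}$$

which can place the reference above every stored value. This raises a question. Is there a task that requires a weight above one, and how far above one must the weight be?

Noisy function values supply such a task. The known ways of handling them change the method.

- Berahas et al. [3], Sun & Nocedal [16] and Cao et al. [4] relax the acceptance test by a constant chosen from the noise level. They prove that a neighborhood of stationarity is reached, and they also allow inexact gradients.
- Ding et al. [5] analyze a stochastic direct search with the max rule, in which the past function values are sampled afresh.
- Gratton et al. [7] dispense with function values. Hamaguchi et al. [11] switch to a similar mechanism when no sufficient decrease is observed.

We show that extrapolation in (1.2) can take the place of a noise estimate, and we find exactly how much is needed. Put

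$$\eta_c:=\frac{1+\sqrt{1+4/N}}2,\qquad s:=N\eta-\frac1{\eta-1}\quad(\eta>1). \tag{1.4}$$

The exponent $s$ increases with $\eta$. It equals $0$ at $\eta_c$ and $1$ at $1+1/N$. For Algorithm 1 below, with exact gradients and under assumptions (H0)–(H3), we prove the following.

- The number of accepted steps among $k$ iterations is almost surely $O(\log k)$ for $\eta<\eta_c$, is $k^{s+o(1)}$ for $\eta_c\le\eta\le1+1/N$, and is of order $k$ for $\eta>1+1/N$ (Theorem 3.8).
- If the radius is restored to a positive minimum after each accepted step, $\eta_c$ separates stalling with positive probability from $\liminf\|g_k\|=0$ almost surely (Theorems 3.9 and 3.10).
- With the radius update of [13], the same role is played by $1+1/N$. Here the positive half requires a sufficiently large expansion factor.

Neither threshold depends on $f$, on the models or on the noise law. That a stored lucky value can block an algorithm is known in evolutionary computation [2]. Logarithmic and power-law acceptance counts are known for records [15] and for rank-based hiring rules [12, 14]. To our knowledge, the thresholds and the exponent in (1.4) are new.

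Section 2 states the algorithm and Section 3 contains the analysis. Section 4 gives examples, and Section 5 concludes.

## 2. Motivation and Algorithmic Structure

Suppose that an evaluation at $x$ returns $f(x)+\xi$, with a fresh random error $\xi$. Accepted values tend to have low errors. If $\eta\le1$, the largest stored value never rises, so it drifts into the lower tail of the noise and acceptance becomes ever rarer.

If $\eta>1$, the reference exceeds the maximum by a multiple of a difference of stored values. This margin has the scale of the accepted errors without any tuning. The issue is whether it lifts the stored values faster than selection lowers them.

**Algorithm 1: Nonmonotone trust-region algorithm with stored noisy values**

**(S.0)** Choose $x_0$, an integer $N\ge1$, $\eta\ge0$, $0<\mu_1\le\mu_2\le\mu_3<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $\delta_0>0$ and $\delta_{\min}\in[0,\delta_0]$. Fill a window with $N+1$ copies of $f(x_0)+\xi_0$. Set $k:=0$.

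**(S.1)** Choose $B_k$ and $d_k$ with $\|d_k\|\le\delta_k$. Evaluate $\tilde f_k^+:=f(x_k+d_k)+\xi_{k+1}$.

**(S.2)** With $\tilde f_k$ the newest and $\tilde f_{l(k)}$ the largest entry of the window, set

$$\widehat R_k:=\tilde f_k+\eta(\tilde f_{l(k)}-\tilde f_k),\qquad \widehat r_k:=(\widehat R_k-\tilde f_k^+)/p_k .$$

**(S.3)** Set

$$\delta_{k+1}:=\begin{cases}\gamma_1\delta_k,&\widehat r_k<\mu_1,\\ \gamma_2\delta_k,&\mu_1\le\widehat r_k<\mu_2,\\ \delta_k,&\mu_2\le\widehat r_k<\mu_3,\\ \min\{\gamma_3\delta_k,\delta_0\},&\widehat r_k\ge\mu_3.\end{cases}$$

**(S.4)** If $\widehat r_k\ge\mu_1$, set $x_{k+1}:=x_k+d_k$, replace the oldest entry of the window by $\tilde f_k^+$, and replace $\delta_{k+1}$ by $\max\{\delta_{k+1},\delta_{\min}\}$. Otherwise set $x_{k+1}:=x_k$.

**(S.5)** Increase $k$ by one and return to (S.1).

A trial is *accepted* if $\widehat r_k\ge\mu_1$ and *very successful* if $\widehat r_k\ge\mu_3$. When $p_k=0$, we read $\widehat r_k\ge\mu$ as $\widehat R_k\ge\tilde f_k^+$. The choices in (S.1) may be any measurable functions of the past.

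The value $\delta_{\min}=0$ gives the radius update of [13]. A positive minimum radius is a classical device [6]. The window moves only at accepted steps, as in [5] and in the abstract of [13]. The displayed algorithm of [13] also repeats the current value after a rejection, and we make no claim for that convention.

## 3. Convergence Theory

The following assumptions are in force throughout.

**(H0)** There are $\kappa,\beta>0$ such that $\|B_k\|\le\kappa$ and $p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/\kappa\}$.

**(H1)** $f$ is bounded below and $g$ is $L$-Lipschitz.

**(H2)** There is a constant $\bar f$ such that $f(x_k)\le\bar f$ in every run.

**(H3)** The errors are independent, with a common $C^1$ distribution function $0<F<1$. The function $h:=F'/F$ is nonincreasing, and $h(z-1)/h(z)\to1$ as $z\to-\infty$.

Gaussian, Laplace and logistic laws of any location and scale satisfy (H3).

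Write $a:=f(x_k)-f(x_k+d_k)$ for the true decrease of a trial. Then

$$|a-p_k|\le\tfrac12(L+\kappa)\delta_k^2. \tag{3.1}$$

By (H0) and (3.1), $f$ can increase only from points where $\|g\|$ is below a fixed constant. Hence (H2) is automatic if $\|g(x)\|\to\infty$ as $\|x\|\to\infty$. It is also automatic if always $a\ge0$. In both cases $\bar f$ does not depend on $\gamma_3$.

Since $\|g_k\|^2\le2L(\bar f-\inf f)$, there is a constant $C$ with

$$|a|+p_k\le C\delta_k/\delta_0\le C. \tag{3.2}$$

By (H3), $h>0$, and $H:=-\log F$ is a convex decreasing bijection of $\mathbb R$ onto $(0,\infty)$ with $H'=-h$. As $z\to-\infty$, locally uniformly in $u$,

$$\frac{h(z+u)}{h(z)}\to1,\quad \frac{h(z)}{H(z)}\to0,\quad \frac{H(z+u)}{H(z)}\to1,\quad H\Big(z+\frac u{h(z)}\Big)-H(z)\to-u. \tag{3.3}$$

The first limit follows from (H3) and monotonicity. The second follows from $H(z)\ge Kh(z+K)$ for every $K>0$. The last two follow by integrating $h$, since $1/h$ is bounded on $(-\infty,0]$.

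We group the iterations into *stages* $i=0,1,\dots$, each consisting of $J_i$ rejections followed by one acceptance. Stage $i$ starts at iteration $T_i:=\sum_{j<i}(J_j+1)$. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation given the history at that moment.

Subtract the true value of $f$ at the current iterate from each entry of the window, and call the result $z_i=(z_{i,0},\dots,z_{i,N})$, newest first. Define

$$X_i:=z_{i,0},\quad M_i:=\max_\ell z_{i,\ell},\quad R_i:=X_i+\eta(M_i-X_i),\quad U_i:=H(R_i),\quad \omega_i:=C\gamma_1^{J_i}.$$

Thus $U_i$ measures how deep the reference lies in the tail of the noise. Constants in Lemmas 3.1–3.6 depend only on $C,\gamma_1,F,N,\eta$ and the parameters named there. The letter $c$ denotes positive constants that may change.

**Lemma 3.1.** *A trial of stage $i$ is very successful if its error is at most $R_i-C$, and is rejected if its error exceeds $R_i+C$. Every stage is finite almost surely, and*

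$$z_{i+1,\ell+1}=z_{i,\ell}+a_i\quad(\ell<N),\qquad H(X_{i+1})=H(R_i+b_i)+E_i,\qquad |a_i|,|b_i|\le\omega_i. \tag{3.4}$$

*Here $E_i$ is standard exponential and independent of the earlier stages and of $(J_i,a_i,b_i)$. Moreover,*

$$\mathbb E_i\gamma_1^{J_i}\le\frac{F(R_i+C)}{1-\gamma_1},\qquad \mathbb P_i(J_i+1\le x)\le xF(R_i+C)\quad(x>0). \tag{3.5}$$

*Proof.* The test $\widehat r_k\ge\mu$ is equivalent to $\xi_{k+1}\le R_i+a-\mu p_k$. With (3.2) this proves the first sentence. Each trial is therefore accepted with conditional probability between $F(R_i-C)$ and $F(R_i+C)$, which gives finiteness and (3.5).

Let $a_i$ and $b_i$ be the values of $a$ and $a-\mu_1p_k$ at the accepted trial, whose radius is at most $\gamma_1^{J_i}\delta_0$. Given everything before that trial, and given its acceptance, $F(X_{i+1})/F(R_i+b_i)$ is uniform on $(0,1)$. This is (3.4). □

In Lemmas 3.2–3.6 we assume $\eta>1$ and put $\theta:=\eta-1$. Then $R_i\ge M_i\ge X_i$.

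By (3.3), the far tail of the noise looks exponential, as is familiar from extreme value theory [15]. This suggests the *limit chain*

$$Y_{j+1}=R_j^\circ-E_j,\qquad M_j^\circ:=\max_{0\le\ell\le N}Y_{j-\ell},\qquad R_j^\circ:=\eta M_j^\circ-\theta Y_j, \tag{3.6}$$

started from any window $(Y_0,\dots,Y_{-N})$ with $R_0^\circ=0$. For $N=1$, its gaps obey a Lindley-type recursion similar to that of [17]. The initial entries are nonpositive, so induction gives, uniformly in the initial window,

$$|Y_j|,\ |M_j^\circ|,\ |R_j^\circ|\le c_j(E_0+\dots+E_{j-1}),\qquad -R_j^\circ\le E_0+\dots+E_{j-1}\qquad(j\ge1). \tag{3.7}$$

The next lemma solves this chain and is the source of the exponent $s$. Put $W_j:=-(M_j^\circ+Y_j)/2$.

**Lemma 3.2.** *As $m\to\infty$, the following hold uniformly in the initial window.*

(a) *If $0<t<\min\{s,2\}$, then $\mathbb E e^{t(W_m-W_0)}\to0$.*

(b) *If $s<0$ and $t>0$ is small enough, then $\mathbb Ee^{tR_m^\circ}\to0$.*

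(c) *If $\max\{s,0\}<t<1$, then $\mathbb Ee^{-tR_m^\circ}\to\infty$.*

*Proof.* For $m\ge N+1$, let $A_m\in\{0,\dots,N\}$ be the almost surely unique age of the maximum, so that $M_m^\circ=Y_{m-A_m}$.

*Step 1: the law of the gaps.* The density of $(Y_1,\dots,Y_m)$ is

$$\exp\Big(Y_m+\eta\sum_{j=1}^{m-1}(Y_j-M_j^\circ)\Big)\prod_{j=1}^m\mathbf 1\{Y_j\le R_{j-1}^\circ\}.$$

Fix $A_m=m-q$ and the values $Y_1,\dots,Y_q$. The later entries lie below $Y_q$, which belongs to every window from time $q$ to time $m$. Hence they affect none of the maxima, and their indicator constraints hold automatically. Their conditional density is thus a product. It follows that, given $(A_m,M_m^\circ)$, the gaps $M_m^\circ-Y_{m-\ell}$ with $0\le\ell<A_m$ are independent exponentials. The newest has rate $1$ and the others have rate $\eta$.

*Step 2: transitions.* If $A_m=0$, the maximum is unchanged and its age becomes $1$. Otherwise $Y_{m+1}-M_m^\circ=\theta D-E_m$, where $D$ is the newest gap.

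With probability $\theta/\eta$ this difference is positive. It is then exponential with mean $\theta$, and the age becomes $0$.

With probability $1/\eta$ it is negative. Conditionally, $D$ then has rate $\eta$ and $E_m-\theta D$ is an independent standard exponential. If $A_m<N$, the age increases by one. If $A_m=N$, the maximum leaves the window, and $N+1$ independent gaps with rates $1,\eta,\dots,\eta$ remain. Their minimum has rate $\Lambda:=N\eta+1$. Its position is independent of its size and has probabilities proportional to the rates.

For $-1/\theta<t<\Lambda$, the row vectors $u_m(\ell):=\mathbb E[e^{-tM_m^\circ};A_m=\ell]$ therefore satisfy $u_{m+1}=u_mP(t)$, where

$$(P(t)v)_0=v_1,\qquad (P(t)v)_\ell=\frac{\theta v_0}{\eta(1+t\theta)}+\frac{v_{\ell+1}}\eta\quad(1\le\ell\le N),$$

and $v_{N+1}$ stands for $\big(v_0+\eta(v_1+\dots+v_N)\big)/(\Lambda-t)$.

*Step 3: the Perron root.* The matrix $P(t)$ is nonnegative and irreducible, and its last diagonal entry is positive. Let $\lambda(t)$ be its Perron root. Take

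$$v_0=1+t\theta,\qquad v_\ell=1+t\theta\eta^{\ell-1}\quad(1\le\ell\le N).$$

Then $v_{N+1}=1+t\eta^{N+1}/(\Lambda-t)$. Using $\theta\Lambda-\eta=\theta s$, we find

$$(P(t)v)_\ell=v_\ell\quad(\ell<N),\qquad (P(t)v)_N-v_N=\frac{\theta\eta^{N-1}}{\Lambda-t}\;t(t-s). \tag{3.8}$$

The vector $v$ is positive for $t>0$ and for small negative $t$. For such $t$, pairing (3.8) with a positive left Perron vector shows that $\lambda(t)-1$ has the sign of $t(t-s)$. For large $m$, each $u_m(\ell)$ lies between two constant multiples of $\lambda(t)^m\,\mathbb Ee^{-tM^\circ_{N+1}}$.

*Step 4: conclusions.* Since $M^\circ_{j+1}\ge Y_j$ and $Y_{j+1}\ge M_j^\circ-E_j$, we have $W_{j+1}\le W_j+E_j/2$. Thus $\mathbb Ee^{-tM^\circ_{N+1}}\le\mathbb Ee^{tW_{N+1}}\le ce^{tW_0}$ for $0<t<2$. Step 1 gives $\mathbb Ee^{tW_m}\le(1-t/2)^{-1}\mathbb Ee^{-tM_m^\circ}$, and (a) follows from $\lambda(t)<1$.

For (b), use $\mathbb Ee^{tR_m^\circ}\le(1-t\theta)^{-1}\mathbb Ee^{tM_m^\circ}$, the bound (3.7) and $\lambda(-t)<1$. For (c), use $\mathbb Ee^{-tR_m^\circ}\ge u_m(0)$, the bound (3.7) and $\lambda(t)>1$. □

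To transfer these estimates to the algorithm, define

$$V_i:=\tfrac12\big(H(M_i)+H(X_i)\big)\ge U_i .$$

**Lemma 3.3.** *Start (3.6) from the window $h(R_i)(z_i-R_i)$ and drive it by $E_i,E_{i+1},\dots$. Then $V_i-U_i\ge W_0$. For fixed $m\ge1$,*

$$U_{i+m}-U_i=-R_m^\circ+o(1),\qquad V_{i+m}-U_i=W_m+o(1),$$

*where the errors tend to zero in $\mathbb P_i$-probability as $U_i\to\infty$, uniformly over histories.*

*Proof.* The first claim is the convexity of $H$. Write $r:=R_i$. We show by induction on $j$ that $h(r)(z_{i+j}-r)$ differs from the $j$th window of (3.6) by $o(1)$ in the maximum norm.

Assume this for $j$. The reference is a Lipschitz function of the window, so $h(r)(R_{i+j}-r)=R_j^\circ+o(1)$. By (3.7), this quantity and $R_{i+j}-r$ are bounded in probability. On the event $R_{i+j}\le r+K$, (3.5) and (3.3) give

$$\mathbb E_{i+j}[h(r)\omega_{i+j}]\le c\,h(r)F(r+K+C)\to0 .$$

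Hence $h(r)a_{i+j}$ and $h(r)b_{i+j}$ are $o(1)$. By (3.4) and (3.3), $H(X_{i+j+1})-H(r)=-Y_{j+1}+o(1)$. The last limit in (3.3) can be inverted by monotonicity, so $h(r)(X_{i+j+1}-r)=Y_{j+1}+o(1)$. This completes the induction. Applying (3.3) and (3.7) at $j=m$ proves the lemma. □

**Lemma 3.4.** *The following hold for every history.*

(a) *For each $0<\tau<2$, $\mathbb E_ie^{\tau(V_{i+1}-V_i)}\le c$.*

(b) *For $\tau_0:=1/(4\eta)$, $\mathbb E_ie^{\tau_0(U_i-U_{i+1})}\le c$.*

(c) *Fix $u>0$. If $U_i\le u$, then with probability at least $c$ the next $N+1$ trials are very successful, $z_{i+N+1}$ lies in a fixed bounded set, and $U_{i+N+1}\ge u$.*

*Proof.* For any $\psi\ge0$, (3.5) gives

$$\mathbb E_ie^{\psi\omega_i}\le1+c\,\psi e^{C\psi}F(R_i+C). \tag{3.9}$$

(a) Put $\psi:=h\big(H^{-1}(2V_i+1)-C\big)$. It bounds $h$ on $[X_i-C,\infty)$. It is bounded when $V_i$ is bounded, and is $o(V_i)$ as $V_i\to\infty$. Since $M_{i+1}\ge X_i-\omega_i$ and $R_i\ge M_i$, (3.4) yields

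$$V_{i+1}-V_i\le\psi\omega_i+E_i/2. \tag{3.10}$$

This settles bounded $V_i$. Together with (3.9), it also settles the case $H(R_i+C)\ge V_i/3$.

In the remaining case, for large $V_i$,

$$V_{i+1}\le H(X_{i+1})\le V_i/3+2C\psi+E_i\le V_i/2+E_i .$$

Choose $\alpha\in(0,\tau)$ with $\tau+\alpha<2$. Combining this bound and (3.10) with weights $\alpha$ and $\tau-\alpha$ gives

$$\tau(V_{i+1}-V_i)\le-\alpha V_i/2+\tau C\psi+\tfrac12(\tau+\alpha)E_i .$$

The exponential of the right side has bounded mean.

(b) The claim is trivial for bounded $U_i$. We have $M_{i+1}\le R_i+\omega_i$ and, by convexity, $X_{i+1}\ge R_i-\omega_i-E_i/h(R_i+C)$. For large $U_i$ we also have $h(R_i)\le2h(R_i+C)$. Therefore

$$U_i-U_{i+1}\le h(R_i)(R_{i+1}-R_i)\le2\eta\big(h(R_i)\omega_i+E_i\big).$$

Now apply (3.9) and (3.3).

(c) Fix $w\le H^{-1}(u)$. For $1\le j\le N+1$, require the $j$th next error to lie in the unit interval with left endpoint $w-j(C+1)$. This has a fixed positive probability. By Lemma 3.1 all these trials are very successful, because the reference is never below the newest entry. The entries of $z_{i+N+1}$ then lie within $(N+1)(2C+1)$ of $w$. It remains to take $w$ low enough. □

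The next three lemmas use exponential drift arguments in the manner of Hajek [9]. We also use the martingale strong law in the following form. If $\zeta_j$ is determined at the start of stage $j+m$, and $\sup_j\mathbb E_0|\zeta_j|^p<\infty$ for some $p>1$, then almost surely

$$\sum_{j<i}(\zeta_j-\mathbb E_j\zeta_j)=o(i). \tag{3.11}$$

This is [10, Theorem 2.18], applied to each residue class modulo $m$.

**Lemma 3.5.** *Let $s>0$. There are constants $c_0,c_1,\bar u>0$ such that the following hold almost surely.*

(a) *$T_i\le i^{1/\min\{s,1\}+o(1)}$. If $s>1$, then $\limsup T_i/i\le c_0$.*

(b) *Call stage $i$ regular if $U_i\le\bar u$ and its first trial is very successful. The regular stages have lower density at least $c_1$.*

*Proof.* Fix $0<t<\min\{s,2\}$, and choose $m$ so that the mean in Lemma 3.2(a) is at most $1/4$. By Lemma 3.4(a) with $\tau\in(t,2)$, the variables $e^{t(V_{i+m}-V_i)}$ are uniformly integrable over all histories. Lemma 3.3 then shows that their conditional mean is at most $1/2$ once $U_i$ exceeds some $U_*$.

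If $U_i\le U_*$, then $V_{i+1}\le H(R_i-C)+E_i\le c+E_i$, so $V_{i+m}$ is bounded in probability. The conditional mean is thus again at most $1/2$ when $V_i$ is large. Covering bounded $V_i$ by Lemma 3.4(a), we obtain

$$\mathbb E_ie^{tV_{i+m}}\le\tfrac12e^{tV_i}+c. \tag{3.12}$$

Hence $\sup_i\mathbb E_0e^{tV_i}<\infty$. The same is true for a slightly larger $t$, so (3.11) applies to $\zeta_j=e^{tV_{j+m}}$. Summing (3.12) gives

$$\limsup_{i\to\infty}\frac1i\sum_{j<i}e^{tV_j}\le2c\quad\text{almost surely}. \tag{3.13}$$

(a) Given the history, $J_i+1$ is dominated by a geometric variable with parameter $F(R_i-C)$. By (3.3),

$$\mathbb E_i(J_i+1)^{t'}\le ce^{tV_i}\qquad(0<t'<t). \tag{3.14}$$

For $t'<\min\{s,1\}$, subadditivity gives $\mathbb E_0T_i^{t'}=O(i)$. Markov's inequality and the Borel–Cantelli lemma along $i=2^q$ prove the first claim. If $s>1$, take $1<t'<t$, so that (3.11) applies to $J_j+1$. Then (3.14) with exponent $1$ and (3.13) prove the second claim.

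(b) By (3.13), for a suitable $\bar u$ the stages with $U_i\le\bar u$ have lower density at least $1/2$. Each is regular with conditional probability at least $F(H^{-1}(\bar u)-C)$. Apply (3.11). □

**Lemma 3.6.** *Let $\max\{s,0\}<\tau<1$. Then*

$$\mathbb P_0\big(T_i\ge i^{1/\tau}\text{ for all }i\ge i_0\big)\to1\qquad(i_0\to\infty).$$

*The convergence is uniform over initial windows, and remains so if the run starts with any radius in $(0,\delta_0]$.*

*Proof.* Choose $\max\{s,0\}<t'<t<t''<\tau$. If $\mathbb P(-R_m^\circ>v+1)\le2e^{-tv}$ for all integers $v\ge1$, then $\mathbb Ee^{-t'R_m^\circ}$ is at most a constant depending on $t$ and $t'$. By Lemma 3.2(c), we can therefore fix $m$ so that, for every initial window, this inequality fails for some $v\ge1$. The second bound in (3.7) and $t<1$ force $v\le\bar v$ for a constant $\bar v$.

By Lemma 3.3, there is thus $U_*$ such that every history with $U_i\ge U_*$ admits an integer $v\in[1,\bar v]$ with

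$$\mathbb P_i(U_{i+m}\ge U_i+v)\ge e^{-tv}.$$

By induction on $q$, the probability of gaining at least $q$ within $mq$ stages from such a history is at least $e^{-t(q+\bar v)}$. With Lemma 3.4(c), we get for every history

$$\mathbb P_i\Big(\max_{0\le j\le mq+N+1}U_{i+j}\ge q\Big)\ge ce^{-tq}.$$

Take $q_i:=\lceil(\log i)/t''\rceil$ and cut the first $i$ stages into blocks of length $mq_i+N+2$. The probability that none reaches depth $q_i$ is at most $\exp(-c\,i^{1-t/t''}/\log i)$ for large $i$. This is summable in $i$.

By (3.5) and (3.3), the probability that the first stage of depth at least $q$ lasts at most $e^{qt''/\tau}$ trials is at most $e^{-(1-t''/\tau-o(1))q}$. This is summable in $q$. Outside these events, $T_i\ge e^{q_it''/\tau}\ge i^{1/\tau}$. Neither series depends on the initial data. □

**Lemma 3.7.** *Let $0\le\eta<\eta_c$. There is $c_2>0$ with the following properties.*

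(a) *If $U_0$ is large enough, then $\mathbb P_0(U_i\ge U_0/3+c_2i\text{ for all }i)\ge1/4$.*

(b) *Almost surely, $U_i\ge c_2i/2$ and $J_i+1\ge e^{c_2i/8}$ for all large $i$.*

*Proof.* *Case 1: $\eta\le1$.* Let $\tilde M_i$ be the largest stored value in stage $i$, and put $G_i:=H(\tilde M_i-\bar f)$. Let $f'$ and $\tilde f'$ be the true and stored values at the point accepted in this stage. Then $R_i+b_i\le\tilde M_i-f'$.

Lowering both arguments of $H$ in (3.4) by $\bar f-f'\ge0$ can only increase the difference of the values, by convexity. Hence $H(\tilde f'-\bar f)\ge G_i+E_i$. It follows that $G_i$ is nondecreasing and

$$G_{i+N+1}\ge G_i+\min\{E_i,\dots,E_{i+N}\}.$$

Since $G_0\ge U_0$, we get $G_i\ge U_0+\Sigma_i$, where $\Sigma_i\ge0$ is a sum of independent block minima, independent of $U_0$. Almost surely $\Sigma_i/i\to(N+1)^{-2}$. When $G_i$ is large, (3.3) gives

$$U_i\ge H(M_i)\ge H(\tilde M_i-\inf f)\ge G_i/2 .$$

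This proves (a) and the first part of (b), with $c_2=(N+1)^{-2}/4$.

*Case 2: $1<\eta<\eta_c$.* Here $s<0$. As in the proof of (3.12), Lemmas 3.2(b), 3.3 and 3.4(b) provide $t\in(0,\tau_0)$, $m$ and $U_*$ with

$$\mathbb E_ie^{-t(U_{i+m}-U_i)}\le\tfrac12\qquad\text{whenever }U_i\ge U_* .$$

Put $K:=(\log2)/t$ and let $U_i\ge U_*+K$. The sequence $2^qe^{-tU_{i+qm}}$, stopped when the depth falls below $U_*$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1/2$ we have $U_{i+qm}\ge U_i+(q-1)K$ for all $q\ge0$.

By Lemma 3.4(b), the depth drops by more than $x$ inside a given block of $m$ stages with probability at most $ce^{-\tau_0x}$. Take $x=(U_i+(q-1)K)/2$ and sum over $q$. For all sufficiently large $U_i$, and with $c_2=K/(2m)$, we obtain

$$\mathbb P_i(U_{i+j}\ge U_i/3+c_2j\text{ for all }j\ge0)\ge\tfrac14 .$$

This contains (a). By Lemma 3.4(c), the event $\{\liminf U_j/j\ge c_2\}$ has conditional probability bounded below after every history. Lévy's zero–one law shows that it is almost sure.

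In both cases, (3.5) and (3.3) bound the probability of $\{U_i\ge c_2i/2,\ J_i+1\le e^{c_2i/8}\}$ by $e^{-c_2i/8}$ for large $i$. The Borel–Cantelli lemma completes (b). □

We can now state the main results. Let $S(k)$ be the number of accepted steps among the first $k$ iterations.

**Theorem 3.8.** *Suppose that (H0)–(H3) hold. For any $\delta_{\min}\in[0,\delta_0]$, almost surely:*

(a) *if $0\le\eta<\eta_c$, then $S(k)=O(\log k)$;*

(b) *if $\eta_c\le\eta\le1+1/N$, then*

$$\lim_{k\to\infty}\frac{\log S(k)}{\log k}=N\eta-\frac1{\eta-1};$$

(c) *if $\eta>1+1/N$, then $\liminf S(k)/k>0$.*

*Proof.* We have $S(k)=\max\{i:T_i\le k\}$. Part (a) follows from Lemma 3.7(b), and (c) from Lemma 3.5(a). In (b) we have $0\le s\le1$. Lemma 3.5(a), Lemma 3.6 and $T_i\ge i$ show that $\log T_i/\log i\to1/s$, where $1/0=\infty$. □

For a rate of convergence we use a further assumption, which holds for example if $B_k\succeq LI$.

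**(H4)** There is $\nu>0$ such that $f(x_k)-f(x_k+d_k)\ge\nu p_k$ for all $k$.

**Theorem 3.9.** *Suppose that (H0)–(H3) hold, and that either*

(i) *$\delta_{\min}>0$ and $\eta>\eta_c$, or*

(ii) *$\delta_{\min}=0$, $\eta>1+1/N$ and $\gamma_3\ge\bar\gamma$, where $\bar\gamma$ is a constant depending only on $C,\gamma_1,F,N,\eta$.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$ almost surely. If (H4) also holds, then almost surely*

$$\min_{j\le k}\|g_j\|\le\begin{cases}k^{-s/2+o(1)},&\eta_c<\eta\le1+1/N,\\ O(k^{-1/2}),&\eta>1+1/N.\end{cases}$$

*Proof.* Put $\underline\delta:=\delta_{\min}$ in case (i) and $\underline\delta:=\delta_0/\gamma_3$ in case (ii). Call a regular stage *long* if its radius is at least $\underline\delta$. We first show that long stages have positive lower density.

In case (i) every regular stage is long. In case (ii), each regular stage that is not long multiplies the radius by $\gamma_3$, and no iteration multiplies it by less than $\gamma_1$. The radius never exceeds $\delta_0$. So at most $T_i\log(1/\gamma_1)/\log\gamma_3$ of the first $i$ stages are regular but not long. By Lemma 3.5, it suffices to take $\log\bar\gamma=2c_0c_1^{-1}\log(1/\gamma_1)$.

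Fix $\epsilon>0$ and put $\delta_\epsilon:=\min\{\underline\delta,\epsilon/\kappa,\beta\epsilon/(L+\kappa)\}$. By (H0) and (3.1), a step with $\|g_k\|\ge\epsilon$ and $\gamma_1\delta_\epsilon\le\delta_k\le\delta_\epsilon$ decreases $f$ by at least $\beta\epsilon\gamma_1\delta_\epsilon/2$. Choose $K$ so that $K$ such decreases exceed $\bar f-\inf f$.

Consider a stage $i$ that starts with $U_i\le\bar u$ and radius at least $\underline\delta$. Almost surely there are infinitely many. Require first the event of Lemma 3.4(c), which does not reduce the radius and puts the window in a bounded set. In each of the next $K$ stages $j$, require

- an error above $R_j+C$ while the radius exceeds $\delta_\epsilon$;
- then an error in $[R_j-C-1,R_j-C]$.

The number of trials and all the $R_j$ involved are bounded by constants. The whole event therefore has conditional probability at least some $c_\epsilon>0$. On it, the $K$ accepted steps are very successful, and their radii lie in $[\gamma_1\delta_\epsilon,\delta_\epsilon]$. Hence one of them starts at a point with $\|g_k\|<\epsilon$.

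For each $k_0$, the event $\{\|g_k\|\ge\epsilon\text{ for all }k\ge k_0\}$ thus has $\mathbb P_i$-probability at most $1-c_\epsilon$ for infinitely many $i$. By Lévy's zero–one law it is null. This proves the first claim.

Under (H4), $f(x_k)$ is nonincreasing. The gradients are bounded, so each long stage decreases $f$ by at least $c\|g_k\|^2$. Long stages have positive lower density, whence $\min_{j\le k}\|g_j\|^2=O(1/S(k))$. Apply Theorem 3.8. □

The last theorem shows that neither threshold can be lowered.

**Theorem 3.10.** *Suppose that (H0)–(H3) hold, that $g_0\ne0$, and that either*

(i) *$0\le\eta<\eta_c$, or*

(ii) *$\delta_{\min}=0$ and $0\le\eta<1+1/N$, with any $\gamma_3\ge1$.*

*Then $x_k$ converges almost surely, and its limit is nonstationary with positive probability. If in addition $\|g(x_k+d_k)\|\ge\nu'\|g_k\|$ for some constant $\nu'>0$ and all $k$, the limit is nonstationary almost surely.*

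*Proof.* In case (ii) we may assume $\eta\ge\eta_c$, so that $0\le s<1$. Let $\rho_i$ be the radius of the accepted trial of stage $i$. In the two cases, respectively,

$$\rho_i\le\delta_0\gamma_1^{J_i},\qquad \rho_i\le\delta_0\gamma_3^{\,i}\gamma_1^{T_i-i}. \tag{3.15}$$

Lemmas 3.7(b) and 3.6 give $(\log\rho_i)/i\to-\infty$ almost surely, so $x_k$ converges.

Under the additional hypothesis, the gradient norm in stage $i$ is at least $(\nu')^i\|g_0\|$, while $L\sum_{j\ge i}\rho_j=o((\nu')^i)$. The limiting gradient is therefore nonzero.

In general, it suffices to show that $\sum_i\rho_i<\|g_0\|/L$ with positive probability. In case (i), for large $U_0$, (3.5) and (3.3) give

$$\mathbb E_0\sum_i\rho_i\mathbf 1\{U_i\ge U_0/3+c_2i\}\le ce^{-U_0/6}.$$

The variable $U_0=H(\xi_0)$ is unbounded. Markov's inequality and Lemma 3.7(a) prove the claim.

In case (ii), the first $k_0$ trials are all rejected with positive probability. The rest of the run is then a run with initial radius $\gamma_1^{k_0}\delta_0$. By (3.15) and the uniformity in Lemma 3.6, with conditional probability at least $1/2$ we have $\sum_i\rho_i\le c\gamma_1^{k_0}$, where $c$ does not depend on $k_0$. Take $k_0$ large. □

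## 4. Examples

For $N=1$ the two thresholds are $(1+\sqrt5)/2$ and $2$. For the memory $N=10$ used in [13], they are $1.0916\ldots$ and $1.1$.

**Example 4.1 (gradient model).** Let $f$ be strongly convex with an $L$-Lipschitz gradient, and let $g_0\ne0$. Take $B_k=\kappa I$ with $\kappa>L$, exact subproblem solutions and $\delta_{\min}>0$. Without noise, every step is accepted and convergence is linear.

With noise satisfying (H3), assumption (H4) holds, and each accepted step multiplies $\|g_k\|$ by at least $1-L/\kappa$. For $\eta>\eta_c$, each long stage reduces $f-\inf f$ by a fixed fraction, so $-\log\|g_k\|$ has the order of $S(k)$. Theorems 3.8 and 3.10 give three regimes.

| Weight | Almost sure behavior |
|---|---|
| $0\le\eta<\eta_c$ | convergence to a point other than the minimizer |
| $\eta_c<\eta\le1+1/N$ | $\Vert g_k\Vert=\exp(-k^{s+o(1)})$ |
| $\eta>1+1/N$ | R-linear convergence |

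**Example 4.2 (Newton model).** Let $f$ also be $C^2$, with minimizer $x^*$, and let $B_k=\nabla^2f(x_k)$. Since $p_k\ge0$, we have $\|d_k\|=O(\|g_k\|)$, and (H0) gives $p_k\ge c\|d_k\|^2$. Near $x^*$ we have $a=p_k+o(\|d_k\|^2)\ge0$, so small level sets are absorbing. Under either condition of Theorem 3.9, $x_k\to x^*$ almost surely from every starting point.

**Example 4.3 (variable weights).** Case 1 of Lemma 3.7 uses only $\tilde f_k\le\widehat R_k\le\tilde f_{l(k)}$. It bounds $H(M_i)$ from below, and (3.5) then holds with $M_i$ in place of $R_i$. So the conclusions of Theorems 3.8(a) and 3.10 hold for all adaptive weights in $[0,1]$, including those of [1].

They also hold for the weight (1.3), computed from the stored values. Once all stored values are negative, $\widehat\eta_k\le1$ and they stay negative. This is so from the start if $\xi_0$ is low enough. Otherwise it happens after $N+1$ consecutive stages with $E_i>H(-\bar f)$, which occur almost surely. Thus formula (1.3) eventually switches the extrapolation off.

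**Example 4.4 (no noise).** We have not used the noise-free convergence theorem [13, Theorem 3.8], because the hypotheses listed there do not suffice. Take $f(x)=x^2/2$, $x_0=4$, $\delta_0=10$, the weight (1.3) with $\eta_k=1/2$, and $(\mu_1,\mu_2,\mu_3)=(10^{-5},0.2,0.8)$. Let $B_k$ alternate between $4/5$ and $1/5$. The iterates are $4,-1,4,-1,\dots$, the ratios alternate between $3/4$ and $21$, and the radius never changes. These matrices are not secant updates, but the proof in [13] uses no secant property.

## 5. Concluding Remarks

Under (H0)–(H3), stored noisy values give a precise reason to move the nonmonotone reference above the maximum. With a positive minimum radius, stalling is excluded when $N\eta(\eta-1)>1$ and has positive probability when $N\eta(\eta-1)<1$. Acceptance at a positive frequency sets in beyond $\eta=1+1/N$. Both conditions can be met without knowing the noise level.

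The analysis requires exact gradients and errors with unbounded support. The constants in the rates depend on the noise, and without (H4) we obtain no rate for the gradient. We have not decided convergence exactly at the critical weights, nor whether the expansion factor $\gamma_3=2$ of [13] suffices in Theorem 3.9(ii).

## References

1. M. Ahookhosh, K. Amini, An efficient nonmonotone trust-region method for unconstrained optimization, *Numerical Algorithms*, **59**, (2012), 523–540.
2. D.V. Arnold, H.-G. Beyer, Local performance of the (1+1)-ES in a noisy environment, *IEEE Transactions on Evolutionary Computation*, **6**, (2002), 30–41.
3. A.S. Berahas, R.H. Byrd, J. Nocedal, Derivative-free optimization of noisy functions via quasi-Newton methods, *SIAM Journal on Optimization*, **29**, (2019), 965–993.
4. L. Cao, A.S. Berahas, K. Scheinberg, First- and second-order high probability complexity bounds for trust-region methods with noisy oracles, arXiv:2205.03667.
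5. A. Ding, T.H. Tran, L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567.
6. A. Friedlander, J.M. Martínez, S.A. Santos, A new trust region algorithm for bound constrained minimization, *Applied Mathematics and Optimization*, **30**, (1994), 235–266.
7. S. Gratton, S. Jerad, Ph.L. Toint, Complexity and performance for two classes of noise-tolerant first-order algorithms, arXiv:2203.01757.
8. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM Journal on Numerical Analysis*, **23**, (1986), 707–716.
9. B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Advances in Applied Probability*, **14**, (1982), 502–525.
10. P. Hall, C.C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.
11. H. Hamaguchi, N. Marumo, A. Takeda, Practical regularized quasi-Newton methods with inexact function values, arXiv:2603.10642.
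12. S. Janson, The hiring problem with rank-based strategies, arXiv:1809.03800.
13. M. Kimiaei, H. Esmaeili, F. Rahpeymaii, A trust-region method using extended nonmonotone technique for unconstrained optimization, *Iranian Journal of Mathematical Sciences and Informatics*, **16**(1), (2021), 15–33.
14. A.M. Krieger, M. Pollak, E. Samuel-Cahn, Select sets: rank and file, arXiv:math/0703032.
15. S.I. Resnick, *Extreme Values, Regular Variation and Point Processes*, Springer, New York, 1987.
16. S. Sun, J. Nocedal, A trust region method for the optimization of noisy functions, arXiv:2201.00973.
17. M. Vlasiou, A non-increasing Lindley-type equation, *Queueing Systems*, **56**, (2007), 41–52.
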